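# A Hybrid Projection Method for Common Solutions of Equilibrium, Variational Inequality and Fixed Point Problems from Noisy Evaluations in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We seek a common fixed point of two closed relatively quasi-nonexpansive mappings that also solves a monotone equilibrium problem and a variational inequality for a continuous pseudomonotone operator. The mappings, the operator and the resolvent of the bifunction are observed only through independent noisy samples. The noise is either symmetric, with no moment assumption, or centered, with a moment of some order greater than one that is bounded on bounded sets. We construct a hybrid projection method that converges strongly, with probability one, to the generalized projection of the initial point onto the common solution set, provided this set is nonempty. The space is assumed to be separable and strictly convex, with a Fréchet differentiable Kadec–Klee norm. The feasible set is assumed to be boundedly weakly compact, which is automatic in reflexive spaces. We also prove that no Borel method can dispense with this compactness, and that no single Borel method handles all centered integrable noise.

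## 1. Introduction

Throughout, $E$ is a real Banach space with dual $E^*$. We say that $E$ has the *Kadec–Klee property* if $x_n\rightharpoonup x$ and $\|x_n\|\to\|x\|$ imply $x_n\to x$. A closed convex set $C\subset E$ is *boundedly weakly compact* if it meets every closed ball in a weakly compact set. When $E$ is smooth, $J$ denotes its normalized duality mapping, and

$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2. \tag{1.1}$$

Alber's *generalized projection* $\Pi_Cx$ is the minimizer of $\phi(\cdot,x)$ over $C$; see [1].

A mapping $T:C\to C$ is *closed* if its graph is norm closed. It is *relatively quasi-nonexpansive* if its fixed point set $F(T)$ is nonempty and $\phi(q,Tx)\le\phi(q,x)$ for all $q\in F(T)$ and $x\in C$. For $A:C\to E^*$ and $f:C\times C\to\mathbb R$, put

$$\begin{aligned}\mathrm{VI}(A,C)&=\{x\in C:\langle y-x,Ax\rangle\ge0\ \ \forall y\in C\},\\ \mathrm{EP}(f)&=\{x\in C:f(x,y)\ge0\ \ \forall y\in C\}.\end{aligned}\tag{1.2}$$

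The operator $A$ is *pseudomonotone* if $\langle y-x,Ax\rangle\ge0$ implies $\langle y-x,Ay\rangle\ge0$. It is *$\alpha$-inverse-strongly monotone*, where $\alpha>0$, if $\langle x-y,Ax-Ay\rangle\ge\alpha\|Ax-Ay\|^2$ for all $x,y\in C$. In that case it is continuous and pseudomonotone. Our object of study is

$$\Omega=F(T)\cap F(S)\cap\mathrm{EP}(f)\cap\mathrm{VI}(A,C). \tag{1.3}$$

The shrinking projection method was introduced in 2008 by Takahashi, Takeuchi and Kubota [2]. Takahashi and Zembayashi [3] applied hybrid projections to equilibrium problems in Banach spaces. In 2010, Saewan, Kumam and Wattanawitoon [4] studied the scheme $C_1=C$, $x_1=\Pi_Cx_0$,

$$\begin{gathered}
w_n=\Pi_CJ^{-1}(Jx_n-\lambda_nAx_n),\qquad z_n=J^{-1}(\beta_nJx_n+(1-\beta_n)JTw_n),\\
u_n=T_{r_n}J^{-1}(\alpha_nJx_n+(1-\alpha_n)JSz_n),\\
C_{n+1}=\{z\in C_n:\phi(z,u_n)\le\alpha_n\phi(z,x_n)+(1-\alpha_n)\phi(z,z_n)\le\phi(z,x_n)\},\\
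x_{n+1}=\Pi_{C_{n+1}}x_0,
\end{gathered}\tag{1.4}$$

where $T_r$ is the resolvent of $f$. Their Theorem 3.1 asserts that $x_n\to\Pi_\Omega x_0$ when $\Omega\ne\emptyset$, under restrictions on the parameters. There $E$ is 2-uniformly convex and uniformly smooth, and $T,S$ are closed and relatively quasi-nonexpansive. The operator $A$ is inverse-strongly monotone and satisfies

$$\|Ay\|\le\|Ay-Au\|\qquad(y\in C,\ u\in\mathrm{VI}(A,C)). \tag{1.5}$$

Several of these hypotheses have been relaxed for related schemes. Kimura and Takahashi [5] treated fixed points in strictly convex reflexive spaces with a Fréchet differentiable Kadec–Klee norm. Nakajo [6] avoided (1.5). Jolaoso, Shehu and Cho [7] considered pseudomonotone operators in reflexive spaces. In 2026, Uba [8] handled countable families of all three kinds of constraints in uniformly convex and uniformly smooth spaces. Reich and Sabach [9] allowed perturbations of the points at which the mappings are evaluated, and Kimura [10] allowed nonsummable errors in the projections. In these works the values of the mappings are exact. This matters for (1.4): one wrong value can remove $\Omega$ from $C_{n+1}$, and hence from every later set.

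Random data have been studied under other hypotheses. Madariaga [11] obtained almost sure strong convergence of a Haugazeau method in Hilbert spaces with randomly selected operators; see also Combettes and Madariaga [12]. Noisy values are treated in Euclidean spaces by Iusem et al. [13] for Lipschitz pseudomonotone operators, and by Iiduka [14] for nonexpansive mappings. Colao and Foglia [15] obtained strong convergence for a Halpern iteration with stochastic gradients. For nonexpansive mappings in normed spaces, Pischke and Powell [16] and Diakonikolas [17] estimated the residual $\|x_n-Tx_n\|$.

Motivated by these works, we show that the conclusion of [4, Theorem 3.1] can be reached almost surely when every evaluation carries noise that does not decrease with time. Our scheme (3.3) samples all earlier points again at each stage. It relaxes each inequality by a confidence radius computed from the samples, and it projects onto the resulting set. We prove the following.

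1. Let $E$ be separable and strictly convex, with a Fréchet differentiable Kadec–Klee norm, and let $C$ be boundedly weakly compact. Let $T,S,f$ be as in [4], let $A$ be continuous and pseudomonotone, and let $\Omega\neq\emptyset$. Then $x_n\to\Pi_\Omega x_0$ almost surely for independent samples with *arbitrary symmetric noise*. The same holds for centered noise with a moment of unknown order greater than one that is bounded on bounded sets (Theorem 3.1 and Remark 3.2).
2. For a closed convex subset of a separable Banach space, bounded weak compactness is *equivalent* to the existence of a convergent Borel method for solvable continuous pseudomonotone variational inequalities. It remains necessary for exact data and inverse-strongly monotone operators satisfying (1.5) (Theorem 3.6).
3. No Borel method converges for all centered integrable noise, even on $[0,1]$ (Theorem 3.7).

To our knowledge, the first result is new for closed quasi-nonexpansive mappings even in Hilbert spaces, since it needs neither continuity nor demiclosedness. It also makes no assumption of Rademacher type on $E$ or $E^*$, so sample means need not converge at any uniform rate. The results are qualitative. We claim no rate, the number of stored points grows, and the projections are computed exactly.

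Several ideas are borrowed. Identifying the limit through a limiting set is the technique of [5]. Cuts at points of a segment appear in Solodov and Svaiter [18]. The radius in Lemma 2.5 is a vector form of the maximal discrepancy of Bartlett, Boucheron and Lugosi [19], combined with concentration of the norm as in de Acosta [20]. Lemma 2.6 adapts the symmetry estimator of Schuster and Narvarte [21]. Theorem 3.7 transfers an obstruction from hypothesis testing found in Dembo and Peres [22]. Coding by trees is standard in descriptive set theory [23], and Normann [24] used it for intersections of balls.

## 2. Preliminaries

We use the following hypotheses.

**(H1)** $E$ is strictly convex and has the Kadec–Klee property, and $C\subset E$ is nonempty, closed, convex and boundedly weakly compact.

**(H2)** The norm of $E$ is Fréchet differentiable away from $0$.

Both hold for every nonempty closed convex subset of a uniformly convex and uniformly smooth space. Under (H2), $J$ is norm-to-norm continuous, and

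$$\phi(z,v)=\phi(z,u)+\phi(u,v)+2\langle z-u,Ju-Jv\rangle. \tag{2.1}$$

Also $\phi(u,v)\ge(\|u\|-\|v\|)^2$. If $E$ is strictly convex as well, then $J$ is strictly monotone, and $\phi(u,v)=0$ only for $u=v$. We write

$$\omega(u,\rho)=\sup\{\|Jv-Ju\|:\|v-u\|\le\rho\}. \tag{2.2}$$

In a Hilbert space, $\omega(u,\rho)=\rho$.

Lemmas 2.1–2.4 are known in reflexive spaces; compare [3, 5, 25]. We include proofs because we do not assume reflexivity.

**Lemma 2.1.** *Assume (H1). Let $D\subset C$ be nonempty, closed and convex, and let $x\in E$, $x^*\in E^*$. Then $\psi(z)=\|z-x\|^2-2\langle z,x^*\rangle$ has a unique minimizer $\bar z=P_D(x,x^*)$ on $D$. Moreover:*

*(i) if $z_n\in C$, all weak limits of subsequences of $\{z_n\}$ lie in $D$, and $\limsup\psi(z_n)\le\psi(\bar z)$, then $z_n\to\bar z$;*

*(ii) $P_C:E\times E^*\to C$ is norm continuous.*

*Proof.* The function $\psi$ is coercive, strictly convex and weakly lower semicontinuous, which gives existence and uniqueness.

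In (i), the sequence is bounded, and each weak limit of a subsequence minimizes $\psi$ on $D$. By the Eberlein–Šmulian theorem, $z_n\rightharpoonup\bar z$. The hypothesis on $\psi(z_n)$ then gives $\|z_n-x\|\to\|\bar z-x\|$, and the Kadec–Klee property applies.

For (ii), let $(x_n,x_n^*)\to(x,x^*)$, with corresponding functions $\psi_n$ and minimizers $z_n$ on $C$. The inequality $\psi_n(z_n)\le\psi_n(\bar z)$ shows that $\{z_n\}$ is bounded. Since $\psi_n\to\psi$ uniformly on bounded sets, (i) applies with $D=C$. □

Under (H1) and (H2) we have $\Pi_Dx=P_D(0,Jx)$.

**Lemma 2.2.** *Assume (H1) and (H2). If $p,v_n\in C$ and $\phi(p,v_n)\to0$, then $v_n\to p$.*

*Proof.* We have $\|Jv_n\|\to\|p\|$ and $\langle p,Jv_n\rangle\to\|p\|^2$. Hence $Jv_n\to Jp$. This is clear for $p=0$, and otherwise it is Šmulyan's criterion for Fréchet differentiability [26, Chapter I]. By Lemma 2.1(ii), $v_n=P_C(0,Jv_n)\to P_C(0,Jp)=p$. □

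The bifunction $f$ is subject to the usual conditions, for all $x,y,z\in C$:

- (A1) $f(x,x)=0$;
- (A2) $f(x,y)+f(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y)$;
- (A4) $f(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.3 (Minty).** *Let $f$ satisfy (A1), (A3) and (A4). If $p\in C$ and $f(y,p)\le0$ for all $y\in C$, then $p\in\mathrm{EP}(f)$.*

*Proof.* For $y_t=ty+(1-t)p$ with $0<t<1$, we have
$$0=f(y_t,y_t)\le tf(y_t,y)+(1-t)f(y_t,p)\le tf(y_t,y).$$
Divide by $t$ and use (A3). □

Suppose (H1) and (H2) hold, $f$ satisfies (A1)–(A4), $A$ is continuous and pseudomonotone, and $T$ is relatively quasi-nonexpansive. Then

$$\begin{aligned}
\mathrm{EP}(f)&=\{z\in C:f(y,z)\le0\ \ \forall y\in C\},\\
\mathrm{VI}(A,C)&=\{z\in C:\langle z-y,Ay\rangle\le0\ \ \forall y\in C\},\\
F(T)&=\{z\in C:\phi(z,Ty)\le\phi(z,y)\ \ \forall y\in C\}.
\end{aligned}\tag{2.3}$$

The first two identities follow from Lemma 2.3 and hold in any Banach space. For the third, take $y=z$. Since $\phi(z,Ty)-\phi(z,y)$ is affine in $z$, all three sets are closed and convex.

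**Lemma 2.4.** *Assume (H1), (H2) and (A1)–(A4), and let $r>0$. For each $x\in C$ there is exactly one point $u=T_rx\in C$ with*

$$f(u,y)+\tfrac1r\langle y-u,Ju-Jx\rangle\ge0\qquad\forall y\in C. \tag{2.4}$$

*The mapping $T_r$ is closed, $F(T_r)=\mathrm{EP}(f)$, and $\phi(q,T_rx)\le\phi(q,x)$ for all $q\in\mathrm{EP}(f)$.*

*Proof.* The bifunction $g(z,y)=f(z,y)+(\phi(y,x)-\phi(z,x))/(2r)$ satisfies (A1)–(A4). Each set $K_y=\{z\in C:g(y,z)\le0\}$ is closed and convex. It is bounded, because $f(y,\cdot)$ has a continuous affine minorant, so it is weakly compact. For a finite convex combination $z=\sum\lambda_iy_i$,
$$\sum_i\lambda_ig(y_i,z)\le\sum_{i,l}\lambda_i\lambda_lg(y_i,y_l)\le0,$$
so $z\in\bigcup_iK_{y_i}$. Fan's lemma [27] states that compact sets with this covering property have a common point $u$. By Lemma 2.3, $g(u,u+t(y-u))\ge0$ for $y\in C$ and $0<t\le1$. Using (A1) and (A4), dividing by $t$ and letting $t\downarrow0$, we obtain (2.4).

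If $u$ and $u'$ both satisfy (2.4), adding the two inequalities gives $\langle u-u',Ju-Ju'\rangle\le0$, so $u=u'$. Hence $F(T_r)=\mathrm{EP}(f)$. For $q\in\mathrm{EP}(f)$, (2.4) and (A2) give $\langle q-u,Ju-Jx\rangle\ge0$, and (2.1) yields $\phi(q,u)\le\phi(q,x)$.

Finally, let $x_n\to x$ and $T_rx_n\to u$, and put $v^*=(Ju-Jx)/r$. By (2.4), (A2) and (A4), we have $f(y,u)+\langle u-y,v^*\rangle\le0$ for all $y\in C$. Lemma 2.3, applied to $(z,y)\mapsto f(z,y)+\langle y-z,v^*\rangle$, shows that $u=T_rx$. □

The next two lemmas provide confidence balls in an arbitrary separable Banach space $X$.

**Lemma 2.5.** *Let $Y_1,\dots,Y_{2N}$ be independent, identically distributed, integrable random vectors in $X$ with mean $\mu$. Let $\bar Y$ and $\bar Y'$ be the averages of the first and the last $N$ of them. Put*

$$\kappa=\mathbb E\min\{\|Y_1-\mu\|,\|Y_1-\mu\|^2/N\},\qquad\varepsilon_N=\mathbb E\|\bar Y-\mu\|.$$

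*For $0<\delta\le1$, with probability at least $1-64\kappa/\delta^2$,*

$$\|\bar Y-\mu\|\le\|\bar Y-\bar Y'\|+\delta\le2\varepsilon_N+2\delta. \tag{2.5}$$

*For a fixed law of $Y_1$, we have $\varepsilon_N\to0$ as $N\to\infty$.*

*Proof.* The last assertion is the law of large numbers in $L^1(X)$, which follows by approximating $Y_1$ by simple random vectors.

Assume $\mu=0$ and write $\kappa=\kappa_1+\kappa_2$, where
$$\kappa_1=\mathbb E[\|Y_1\|;\|Y_1\|>N],\qquad\kappa_2=N^{-1}\mathbb E[\|Y_1\|^2;\|Y_1\|\le N].$$
Let $Z=h(Y_1,\dots,Y_{2N})$, where $h$ is real valued and $(2/N)$-Lipschitz in each variable. Define $\tilde Z$ by replacing every $Y_i$ by $Y_i1_{\{\|Y_i\|\le N\}}$. Then $\mathbb E|Z-\tilde Z|\le4\kappa_1$.

The Efron–Stein inequality [28, Theorem 3.1] gives $\operatorname{Var}\tilde Z\le\sum_i\mathbb E(\tilde Z-Z_i)^2$ whenever $Z_i$ is a square integrable function of the variables other than $Y_i$. Define $Z_i$ by setting the $i$th argument of $\tilde Z$ to $0$. This yields $\operatorname{Var}\tilde Z\le8\kappa_2$. By the inequalities of Chebyshev and Markov,
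$$\mathbb P(Z-\mathbb EZ>\delta)\le\frac{32\kappa_2}{\delta^2}+\frac{16\kappa_1}{\delta}\le\frac{32\kappa}{\delta^2}.$$
Apply this first to $Z=\|\bar Y\|-\|\bar Y-\bar Y'\|$, whose mean is nonpositive by Jensen's inequality. Then apply it to $Z=\|\bar Y-\bar Y'\|$, whose mean is at most $2\varepsilon_N$. □

There are continuous functions $\varphi_i:X\to[0,1]$, $i\in\mathbb N$, such that probability measures $\nu_n$ converge weakly to a probability measure $\nu$ whenever $\nu_n(\varphi_i)\to\nu(\varphi_i)$ for every $i$ [29, Section II.6]. Here $\nu(\varphi)=\int\varphi\,d\nu$. Fix such a sequence.

For $Y=(Y_1,\dots,Y_n)\in X^n$ and $m\in X$, let $\nu^Y$ be the empirical measure of the points $Y_l$, and let $\nu^Y_m$ be that of the reflected points $2m-Y_l$. Define the open set

$$M(Y)=\{m\in X:|\nu_m^Y(\varphi_i)-\nu^Y(\varphi_i)|<2n^{-1/4}\ \text{ for all } i\le n\}. \tag{2.6}$$

**Lemma 2.6.** *Let $\nu$ be a probability measure on $X$ that is symmetric about $\mu$. Call $Y\in X^n$ typical if, for every $i\le n$, both $\nu^Y(\varphi_i)$ and $\nu^Y_\mu(\varphi_i)$ differ from $\nu(\varphi_i)$ by less than $n^{-1/4}$.*

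*(i) An independent sample of size $n$ from $\nu$ is typical with probability at least $1-4ne^{-2\sqrt n}$.*

*(ii) If $Y$ is typical, then $\mu\in M(Y)$.*

*(iii) If $Y^n\in X^n$ is typical for all large $n$, then $\operatorname{diam}M(Y^n)\to0$.*

*Proof.* By symmetry, both averages have mean $\nu(\varphi_i)$, so (i) follows from Hoeffding's inequality. Part (ii) is the triangle inequality.

For (iii), choose any $m_n\in M(Y^n)$ and put $v_n=2(m_n-\mu)$. The measure $\nu^{Y^n}_{m_n}$ is the translate of $\nu^{Y^n}_\mu$ by $v_n$. The integrals of $\varphi_1,\dots,\varphi_n$ under both measures are within $3n^{-1/4}$ of those under $\nu$. Thus both sequences converge weakly to $\nu$.

By Prokhorov's theorem, some compact set $K$ has mass greater than $1/2$ under all these measures. Hence $K\cap(K-v_n)\ne\emptyset$, so $v_n$ lies in the compact set $K-K$. If $v$ is the limit of a subsequence, then $\nu$ is invariant under translation by $v$. This forces $v=0$, since otherwise a bounded set of positive mass would have infinitely many disjoint translates of equal mass. So $m_n\to\mu$ for every choice of $m_n$, which proves (iii). □

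**Lemma 2.7.** *Let $C$ be a closed convex subset of a Banach space $E$ that is not boundedly weakly compact. There are a bounded sequence $\{b_i\}\subset C$ and biorthogonal functionals $c_i\in E^*$ such that $c_i(x)\ge0$ and $\sum_ic_i(x)=1$ for all $x\in\overline{\operatorname{conv}}\{b_i\}$.*

*Proof.* Take a bounded sequence $\{b_i\}$ in $C$ with no weakly convergent subsequence. It is not weakly null. After passing to a subsequence, there is therefore $h\in E^*$ with $\sum|1-h(b_i)|\le1/2$.

By the Kadec–Pełczyński theorem [30, Theorem 1.5.6], a bounded set that is bounded away from $0$ and is not relatively weakly compact contains a basic sequence. So we may assume that $\{b_i\}$ is basic. Its coordinate functionals are uniformly bounded, and we let $c_i$ be their norm-preserving extensions.

The functional $h'=h+\sum(1-h(b_i))c_i$ equals $1$ at every $b_i$, and hence on the closed convex hull. For $x$ in that hull, $c_i(x)\ge0$, and applying $h'$ to $x=\sum c_i(x)b_i$ gives $\sum c_i(x)=1$. □

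## 3. Main Results

We first describe the available information. Let $E$ be separable, and let $\xi,\xi_1,\xi_2,\dots$ be independent, identically distributed random elements of a measurable space $\Xi$. A *sampler* for a mapping $G$ from $C$ into $E$ or $E^*$ is a jointly measurable mapping $g_G:C\times\Xi\to X_G$. Here $X_G$ is a given closed separable subspace of the target space that contains $G(C)$. The *noise* at $x$ is $\eta_G(x)=g_G(x,\xi)-Gx$.

Fix $r>0$, and suppose that samplers are given for $G\in\{T,S,T_r,A\}$. At stage $n$ we take a block of the $\xi_l$ that has not been used before. From the values $Y_l=g_G(x,\xi_l)$ we form an *estimate* $e_n(G,x)$ and a *radius* $\rho_n(G,x)\in[0,\infty]$. We consider two cases.

**(N1) Symmetric noise.** For all $G$ and $x$, the vectors $\eta_G(x)$ and $-\eta_G(x)$ have the same law. The block has length $n$. The estimate is the first term of a fixed dense sequence of $X_G$ that lies in the set $M(Y)$ of (2.6), and the radius is $\operatorname{diam}M(Y)$. If $M(Y)=\emptyset$, the estimate is $0$ and the radius is $\infty$.

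**(N2) Centered noise.** Every $\eta_G(x)$ is integrable with mean $0$. The block has length $2N_n$, and
$$e_n(G,x)=\bar Y,\qquad\rho_n(G,x)=\|\bar Y-\bar Y'\|+\delta_n.$$
Here $N_n\to\infty$, $0<\delta_n\le1$, $\delta_n\to0$, and for every $R>0$

$$\sum_{n}\frac{n\,\kappa_R(N_n)}{\delta_n^2}<\infty,\quad\text{where }\ \kappa_R(N)=\sup_{G,\ \|x\|\le R}\mathbb E\min\Big\{\|\eta_G(x)\|,\frac{\|\eta_G(x)\|^2}N\Big\}. \tag{3.1}$$

Let $U_1,U_2,\dots$ run cyclically through $T,S,T_r$. Choose pairs $(m_n,t_n)\in\mathbb N\times\{1,\frac12,\frac13,\dots\}$ with $m_n\le n$ so that every pair occurs infinitely often. For example, if $n=2^a3^bc$ with $c$ prime to $6$, take $m_n=a+1$ and $t_n=1/(b+1)$. For $x_0\in E$ and $k\in\mathbb N$, put

$$B_k=\{z\in C:\phi(z,x_0)\le k^2\},\qquad R_k=k+\|x_0\|+1. \tag{3.2}$$

The set $B_k$ is convex and weakly compact, and $\|z\|\le R_k-1$ on $B_k$.

**Theorem 3.1.** *Let $E$ be separable, and assume (H1) and (H2). Let $T,S:C\to C$ be closed and relatively quasi-nonexpansive, let $f$ satisfy (A1)–(A4), and let $A:C\to E^*$ be norm continuous and pseudomonotone. Assume (N1) or (N2). Given $x_0\in E$, put $x_1=y_1=\Pi_Cx_0$, and for $n\ge1$ define*

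$$\begin{aligned}
u_{j,n}&=e_n(U_j,x_j),\qquad a_{j,n}=e_n(A,y_j)\qquad(j\le n),\\
w_n&=\operatorname*{argmin}_{z\in C}\big\{\|z-x_{m_n}\|^2+2\langle z,e_n(A,x_{m_n})\rangle\big\},\\
y_{n+1}&=(1-t_n)x_{m_n}+t_nw_n,\\
H_n^k&=\big\{z\in B_k:\ \phi(z,u_{j,n})\le\phi(z,x_j)+2(R_k+\|u_{j,n}\|)\,\omega\big(u_{j,n},\rho_n(U_j,x_j)\big)\\
&\hspace{6em}\text{for all }j\le n\text{ with }\|x_j\|\le R_k\big\},\\
C_n^k&=\big\{z\in H_n^k:\ \langle z-y_j,a_{j,n}\rangle\le2R_k\,\rho_n(A,y_j)\\
&\hspace{6em}\text{for all }j\le n\text{ with }\|y_j\|\le R_k\big\},\\
k_n&=\min\{k\le n:C_n^k\ne\emptyset\},\qquad x_{n+1}=\Pi_{C_n^{k_n}}x_0.
\end{aligned}\tag{3.3}$$

*An inequality with infinite radius is omitted. If $C_n^k=\emptyset$ for all $k\le n$, set $k_n=n+1$ and $x_{n+1}=x_1$. Then, with probability one:*

*(i) if $\Omega\ne\emptyset$, then $\{k_n\}$ is eventually constant and $\{x_n\}$ converges strongly to $\Pi_\Omega x_0$;*

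*(ii) if $\Omega=\emptyset$, then $k_n\to\infty$.*

*Proof.* The argument has eight steps. Probability and separability enter only in the first two.

*Step 1. The iterates are well-defined random vectors.*

Each $C_n^k$ has the form $\{z\in B_k:\langle z,c_i\rangle\le d_i,\ i\le2n\}$, with $(c_i,d_i)=(0,0)$ for an unused inequality. It is closed and convex, so Lemma 2.1 shows that (3.3) is well defined.

The estimates and radii are Borel functions of the observed values. In case (N1), this holds because $M(Y)$ is open, so its diameter can be computed along the dense sequence. The function $\omega$ is Borel, being the supremum of $\|J(u+\rho v)-Ju\|$ over a countable dense set of vectors $v$ in the unit ball. Thus $(c,d)$ is a Borel function of the observations and the earlier iterates. So is $w_n$, by Lemma 2.1(ii).

For a weakly compact set $K$, the function
$$v_K(c,d)=\inf\{\phi(z,x_0):z\in K,\ \langle z,c_i\rangle\le d_i\text{ for all }i\}\in[0,\infty]$$
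is norm lower semicontinuous, as one sees by taking weak limits of minimizers. The set $C_n^k$ is nonempty exactly when $v_{B_k}<\infty$. In that case $\Pi_{C_n^k}x_0$ lies in a given closed ball $V$ exactly when $v_{B_k\cap V}=v_{B_k}$. Closed balls generate the Borel sets of $E$, so $k_n$ and $x_{n+1}$ are Borel functions of the observations.

*Step 2. The confidence balls are eventually correct, and they shrink.*

Let $L_n$ be the list of the $3n$ pairs $(U_j,x_j)$, $(A,x_j)$, $(A,y_j)$ with $j\le n$. We claim that, almost surely:

- **(E1)** for each $R>0$ and all large $n$, we have $\|e_n(G,x)-Gx\|\le\rho_n(G,x)$ for every $(G,x)\in L_n$ with $\|x\|\le R$;
- **(E2)** $\rho_n(G,x)\to0$ for every fixed $(G,x)\in\bigcup_jL_j$.

Each $G$ has a closed graph, so it is Borel [23, Theorem 14.12], and the events below are measurable. The list $L_n$ depends only on the blocks used before stage $n$. Conditionally on those blocks, Lemmas 2.5 and 2.6 apply to each of its pairs.

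In case (N1), the probability that some pair in $L_n$ receives an atypical sample is at most $12n^2e^{-2\sqrt n}$. By the Borel–Cantelli lemma, this happens for only finitely many $n$. Parts (ii) and (iii) of Lemma 2.6 then give (E1) and (E2).

In case (N2), fix $R\in\mathbb N$. The probability that (2.5), with $N=N_n$ and $\delta=\delta_n$, fails for some $(G,x)\in L_n$ with $\|x\|\le R$ is at most $192n\kappa_R(N_n)/\delta_n^2$. By (3.1), almost surely this happens only finitely often for each $R$. The first inequality in (2.5) gives (E1). The second gives (E2), because $\varepsilon_N\to0$ for every $G$ and every $x\in C$.

From now on we fix an outcome for which (E1) and (E2) hold. In particular,

$$e_n(G,x)\to Gx\qquad\text{for every }(G,x)\in\textstyle\bigcup_jL_j. \tag{3.4}$$

Using the entire sequences $\{x_j\}$ and $\{y_j\}$, let $D^k$ be the closed convex set of all $z\in B_k$ such that

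$$\begin{aligned}\phi(z,U_jx_j)&\le\phi(z,x_j)&&\text{for all }j\text{ with }\|x_j\|\le R_k,\\ \langle z-y_j,Ay_j\rangle&\le0&&\text{for all }j\text{ with }\|y_j\|\le R_k.\end{aligned}\tag{3.5}$$

*Step 3. For each $k$ and all large $n$,*

$$\Omega\cap B_k\subset D^k\subset C_n^k. \tag{3.6}$$

The first inclusion follows from (2.3) and Lemma 2.4. For the second, take $n$ so large that (E1) applies with $R=R_k$, and let $z\in D^k$. Consider an inequality defining $H_n^k$, and write $u=u_{j,n}$ and $v=U_jx_j$. By (2.1), (2.2) and (3.5),
$$\phi(z,u)\le\phi(z,v)+2\langle z-u,Jv-Ju\rangle\le\phi(z,x_j)+2(R_k+\|u\|)\,\omega(u,\rho_n(U_j,x_j)).$$
Similarly, if $j\le n$ and $\|y_j\|\le R_k$, then
$$\langle z-y_j,a_{j,n}\rangle\le\langle z-y_j,a_{j,n}-Ay_j\rangle\le2R_k\rho_n(A,y_j).$$
Hence $z\in C_n^k$.

*Step 4. If $n_i\to\infty$, $z_i\in C_{n_i}^k$ and $z_i\rightharpoonup z$, then $z\in D^k$.*

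Certainly $z\in B_k$. Fix $j$ with $\|x_j\|\le R_k$. By (3.4), (E2) and the continuity of $J$ at $U_jx_j$,
$$Ju_{j,n}\to JU_jx_j,\qquad\omega(u_{j,n},\rho_n(U_j,x_j))\to0.$$
The coefficients of the affine function
$$\phi(\cdot,u_{j,n})-\phi(\cdot,x_j)=2\langle\cdot,Jx_j-Ju_{j,n}\rangle+\|u_{j,n}\|^2-\|x_j\|^2$$
therefore converge in norm. Passing to the limit along $z_i$ gives the first inequality of (3.5). The second follows in the same way from $a_{j,n}\to Ay_j$ and $\rho_n(A,y_j)\to0$.

*Step 5. Either $\Omega=\emptyset$ and $k_n\to\infty$, or $\{k_n\}$ is eventually constant and $\{x_n\}$ converges.*

If $D^k=\emptyset$, then Step 4 and the weak compactness of $B_k$ show that $C_n^k=\emptyset$ for all large $n$. So if every $D^k$ is empty, then $k_n\to\infty$, and $\Omega=\emptyset$ by (3.6).

Otherwise, let $k$ be the least index with $D^k\ne\emptyset$, and put $p=\Pi_{D^k}x_0$. By the preceding observation and (3.6), for all large $n$ we have
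$$k_n=k,\qquad\phi(x_{n+1},x_0)\le\phi(p,x_0).$$
By Step 4, all weak limits of subsequences of $\{x_n\}$ lie in $D^k$. Lemma 2.1(i) gives $x_n\to p$.

It remains to show that in this second case $p\in\Omega$ and $p=\Pi_\Omega x_0$.

*Step 6. The limit $p$ lies in $F(T)\cap F(S)\cap\mathrm{EP}(f)$.*

For large $j$ we have $x_j\in B_k$. Since $p\in D^k$,
$$\phi(p,U_jx_j)\le\phi(p,x_j)\to0.$$
By Lemma 2.2, $U_jx_j\to p$. Each of $T,S,T_r$ is closed and equals $U_j$ for infinitely many $j$. Therefore $Tp=Sp=T_rp=p$.

*Step 7. The limit $p$ lies in $\mathrm{VI}(A,C)$.*

The mapping $Wx=P_C(x,-Ax)$ is continuous on $C$. Let $Q$ be the norm closure of $\{y_j:j\ge1\}$. Fix $j$ and $t\in\{1,\frac12,\frac13,\dots\}$. Along the indices $n$ with $(m_n,t_n)=(j,t)$, (3.4) and Lemma 2.1(ii) give $w_n\to Wx_j$. Thus $(1-t)x_j+tWx_j\in Q$. Letting $j\to\infty$, we get
$$p_t:=p+t(Wp-p)\in Q.$$

By (3.5) and the continuity of $A$, we have $\langle p-y,Ay\rangle\le0$ for every $y\in Q$ with $\|y\|<R_k$. Since $\|p\|\le R_k-1$, this applies to $p_t$ for small $t$ and gives $\langle Wp-p,Ap_t\rangle\ge0$. Hence $\langle Wp-p,Ap\rangle\ge0$. On the other hand, the definition of $Wp$ gives
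$$\|Wp-p\|^2+2\langle Wp-p,Ap\rangle\le0.$$
So $Wp=p$. Comparing $p$ with $p+s(y-p)$, where $y\in C$ and $0<s\le1$, we find that $s\|y-p\|^2+2\langle y-p,Ap\rangle\ge0$. Now let $s\downarrow0$.

*Step 8. The limit is $\Pi_\Omega x_0$.*

By Steps 6 and 7, $p\in\Omega$. The set $\Omega$ is closed and convex by (2.3), so $q=\Pi_\Omega x_0$ exists, and $\phi(q,x_0)\le\phi(p,x_0)\le k^2$. Thus $q\in\Omega\cap B_k\subset D^k$. Since $p$ is the unique minimizer of $\phi(\cdot,x_0)$ on $D^k$, we conclude that $q=p$. □

**Remark 3.2.** In (N1), the law of the noise may vary with $x$ in any measurable way, and it need not have a mean.

In (N2), suppose that for some $\gamma\in(1,2]$ the moments $\mathbb E\|\eta_G(x)\|^\gamma$ are bounded on bounded sets. Since $\min\{s,s^2/N\}\le s^\gamma N^{1-\gamma}$, we have $\kappa_R(N)=O(N^{1-\gamma})$. Hence (3.1) holds with
$$\delta_n=1/n,\qquad N_n=\lceil n^{\log n}\rceil,$$
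and this choice uses neither $\gamma$ nor the bounds. For $\gamma=2$, one can also take $\delta_n=n^{-1/4}$ and $N_n=n^3$.

More generally, suppose that the norms of the noise are uniformly integrable on bounded sets. Then $\kappa_R(N)\to0$, and (3.1) holds for any $N_n\ge n$ with $\kappa_n(N_n)\le\delta_n^2n^{-3}$. These parameters depend on the noise, and Theorem 3.7 shows that some such dependence is unavoidable.

Deterministic errors require no separability.

**Corollary 3.3.** *Assume (H1) and (H2). Let $T,S,f,A$ be as in Theorem 3.1, with $\Omega\ne\emptyset$, and let $0\le\epsilon_n\to0$. Suppose that for every $R$ there is a constant $K_R$ such that, for all large $n$, the values used in (3.3) satisfy*
$$\|e_n(G,x)-Gx\|\le K_R\epsilon_n\qquad((G,x)\in L_n,\ \|x\|\le R).$$
*Then (3.3), with all radii at stage $n$ equal to $\sqrt{\epsilon_n}$, converges strongly to $\Pi_\Omega x_0$.*

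*Proof.* Conditions (E1) and (E2) hold, so Steps 3–8 apply. □

**Remark 3.4.** With $\epsilon_n=0$, Corollary 3.3 covers every problem in [4, Theorem 3.1] and yields the same limit by a different iteration.

That theorem, as printed, needs a further condition on $r_n$, such as $\inf r_n>0$. Indeed, take $C=[0,1]$, $x_0=1$, $T=S=I$, $A=0$, $f(x,y)=y-x$ and $\sum r_n<1/2$. Then (1.4) gives $x_{n+1}=x_n-r_n/2>3/4$, although $\Omega=\{0\}$.

For the variational inequality alone, the geometric conditions on $E$ can be removed.

**Corollary 3.5.** *Let $C$ be a nonempty, closed, convex, boundedly weakly compact subset of a separable Banach space. Let $A:C\to E^*$ be continuous and pseudomonotone with $\mathrm{VI}(A,C)\ne\emptyset$, and let its sampler satisfy (N1) or (N2). Equip $E$ with an equivalent strictly convex Kadec–Klee norm. In (3.2) and (3.3), use $\|z-x_0\|^2$ for $\phi(z,x_0)$, use metric projections for $\Pi$, and put $H_n^k=B_k$. Then, almost surely, $\{x_n\}$ converges strongly to the solution nearest to $x_0$ in this norm.*

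*Proof.* By Kadec's theorem, every separable Banach space has an equivalent locally uniformly convex norm [26, Chapter II]. Such a norm satisfies (H1). Renorming changes $\kappa_R$ by at most a constant factor. In the proof of Theorem 3.1, (H2) was used only to define $\phi$ and to handle the mappings $U_j$. The rest of that proof applies, with Lemma 2.1 used for $P_D(x_0,0)$. □

We now show that two hypotheses cannot be removed by changing the algorithm. A *Borel method* on $C$ has a random seed that is independent of the samples. At time $n$ it chooses an output $x_n\in C$, a query $q_n\in C$ and an index $i_n\le n$. These are Borel functions of the seed and the earlier answers. It then receives the answer $g_A(q_n,\xi_{i_n})$. The subspace $X_A$ is regarded as given. Outputs may be repeated, so by Step 1 this notion includes the scheme of Corollary 3.5.

**Theorem 3.6.** *For a nonempty closed convex subset $C$ of a separable Banach space $E$, the following are equivalent.*

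*(i) $C$ is boundedly weakly compact.*

*(ii) Some Borel method converges strongly to a point of $\mathrm{VI}(A,C)$, almost surely, for every continuous pseudomonotone $A$ with $\mathrm{VI}(A,C)\neq\emptyset$ and every sampler with symmetric noise.*

*(iii) Some Borel method, given exact values, converges weakly to a point of $\mathrm{VI}(A,C)$ with positive probability for every 1-inverse-strongly monotone $A$ that has a zero in $C$.*

*Proof.* Corollary 3.5 gives (i)⇒(ii), and (ii)⇒(iii) is immediate. Suppose that (iii) holds and (i) fails.

*Step 1. Convex sets that encode trees.*

Let $\Sigma$ be the countable set of finite sequences of natural numbers, and let $si$ denote $s\in\Sigma$ followed by $i$. A *tree* is a subset of $\Sigma$ that is closed under taking initial segments. The trees form a closed subset of $\{0,1\}^\Sigma$. The set of trees with an infinite branch is not Borel [23, Theorem 27.1].

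Index the vectors and functionals of Lemma 2.7 by $\Sigma$, and put
$$K=\Big\{x\in\overline{\operatorname{conv}}\{b_s\}:\ c_\varnothing(x)\le\tfrac12,\ \ \sum_ic_{si}(x)\le\tfrac12c_s(x)\ \ \forall s\in\Sigma\Big\}.$$
This is a closed convex subset of $C$, since the inequalities can be imposed on finite partial sums. For $x\in K$, the sum of $c_s(x)$ over the sequences of length $l\ge0$ is at most $2^{-l-1}$. The total sum is $1$, so all the defining inequalities are equalities.

For a tree $\tau$, let $K_\tau=\{x\in K:c_s(x)\le0\text{ for all }s\notin\tau\}$. If $x\in K_\tau$, the numbers $\theta_s=c_s(x)$ satisfy

$$\theta_\varnothing>0,\qquad\theta_s>0\ \Longrightarrow\ s\in\tau\text{ and }\theta_{si}>0\text{ for some }i. \tag{3.7}$$

Any family of numbers satisfying (3.7) produces an infinite branch of $\tau$. Conversely, a branch with initial segments $s_0=\varnothing,s_1,s_2,\dots$ gives the point $\sum_l2^{-l-1}b_{s_l}\in K_\tau$.

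*Step 2. Operators with these solution sets.*

Since $E$ is separable, $K=\bigcap_{i\in I_0}\{\ell_i\le0\}$ for countably many continuous affine functions $\ell_i$. Let $I$ be the disjoint union of $I_0$ and $\Sigma$, and put $\ell_s=c_s$ for $s\in\Sigma$. After multiplying by positive constants, we may write $\ell_i(x)=\langle x,a_i\rangle-\beta_i$ with $\sum_{i\in I}(\|a_i\|^2+\beta_i^2)\le1$. Define

$$A_\tau x=\sum_{i\in I\setminus\tau}\ell_i(x)^+a_i. \tag{3.8}$$

The series converges uniformly in $\tau$ and on bounded sets of $x$. So $(\tau,x)\mapsto A_\tau x$ is continuous, with values in one separable subspace of $E^*$.

Put $d_i=\ell_i(x)^+-\ell_i(y)^+$. With sums over $I\setminus\tau$, the Cauchy–Schwarz inequality gives
$$\langle x-y,A_\tau x-A_\tau y\rangle=\sum(\ell_i(x)-\ell_i(y))d_i\ge\sum d_i^2\ge\|A_\tau x-A_\tau y\|^2.$$
Thus $A_\tau$ is 1-inverse-strongly monotone, and it vanishes on $K_\tau$. If $q\in K_\tau$ and $u\in\mathrm{VI}(A_\tau,C)$, then
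$$0\le\langle q-u,A_\tau u\rangle=\sum\ell_i(u)^+(\ell_i(q)-\ell_i(u))\le-\sum(\ell_i(u)^+)^2,$$
so $u\in K_\tau$. Hence $\mathrm{VI}(A_\tau,C)=K_\tau$ whenever $\tau$ has an infinite branch. In that case $A_\tau$ also satisfies (1.5).

*Step 3. The method would decide whether a tree has a branch.*

Run the method of (iii) on $A_\tau$. Its outputs $x_n$ are jointly measurable functions of $\tau$ and the seed. Let $\pi(\tau)$ be the probability that all the limits $\theta_s=\lim_nc_s(x_n)$ exist and satisfy (3.7). This event is jointly measurable, so $\pi$ is Borel by Fubini's theorem.

If $\tau$ has no infinite branch, then $\pi(\tau)=0$. If it has one, then with positive probability $\{x_n\}$ converges weakly to a point of $K_\tau$, so $\pi(\tau)>0$. The trees with an infinite branch therefore form the Borel set $\{\pi>0\}$, a contradiction. □

**Theorem 3.7.** *Let $E=\mathbb R$ and $C=[0,1]$, and let $\xi$ be uniform on $(0,1)$. Consider the operators $Ax=ax-b$ with $0\le b\le a\le1$, and the samplers $g_A(x,\xi)=\zeta'(\xi)x-\zeta''(\xi)$, where $\zeta=(\zeta',\zeta'')$ is integrable with mean $(a,b)$. No Borel method converges in probability to a possibly random point of $\mathrm{VI}(A,C)$ for all these data.*

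*Proof.* Suppose that such a method exists. Let $s_k=0$ for even $k$ and $s_k=1$ for odd $k$, and put $v_k=2^{-k}(1,s_k)$. If $(a,b)=v_k$, the unique solution is $s_k$.

Start with $\zeta_0\equiv v_0$. Given $\zeta_k$ with mean $v_k$, choose $n_k$, larger than all earlier choices, so that the method run with $\zeta_k$ satisfies $\mathbb P(|x_{n_k}-s_k|<1/4)>7/8$. Put $\epsilon_k=1/(8n_k)$ and
$$\zeta_{k+1}=\zeta_k+\epsilon_k^{-1}(v_{k+1}-v_k)1_{(0,\epsilon_k)}.$$
Then $\zeta_{k+1}$ has mean $v_{k+1}$. Since $\sum\|v_{k+1}-v_k\|<\infty$, the functions $\zeta_k$ converge pointwise and in $L^1$ to some $\zeta$ with mean $(0,0)$. Moreover, $\zeta=\zeta_k$ on $[\epsilon_k,1)$.

With probability at least $7/8$, all of $\xi_1,\dots,\xi_{n_k}$ lie in that interval. On this event the runs with $\zeta$ and with $\zeta_k$ give the same $x_{n_k}$. The run with $\zeta$ therefore satisfies $\mathbb P(|x_{n_k}-s_k|<1/4)>3/4$ for every $k$. It follows that $\mathbb P(|x_{n_{k+1}}-x_{n_k}|>1/2)>1/2$ for every $k$, so this run does not converge in probability. □

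## 4. Application

### 4.1. Complementarity Problem

Let $K\subset E$ be a nonempty closed convex cone, and let $K^*=\{x^*\in E^*:\langle x,x^*\rangle\ge0\ \forall x\in K\}$. For $A:K\to E^*$, denote by $C(K,A)$ the set of all $u\in K$ with $Au\in K^*$ and $\langle u,Au\rangle=0$.

**Theorem 4.1.** *Let $E$ be separable and reflexive. Let $A:K\to E^*$ be continuous and pseudomonotone with $C(K,A)\ne\emptyset$, and let its sampler satisfy (N1) or (N2). Then the scheme of Corollary 3.5 on $K$ converges strongly to a point of $C(K,A)$, almost surely.*

*Proof.* Clearly $C(K,A)\subset\mathrm{VI}(A,K)$. Testing the variational inequality at $0$, $2u$ and $u+x$ with $x\in K$ gives the reverse inclusion. Now apply Corollary 3.5. □

### 4.2. Equilibrium Problems without Resolvents

When $f$ is an expectation, samples of its subgradients may be easier to obtain than samples of $T_r$. Suppose that $B:C\to E^*$ is Borel and locally bounded, and that

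$$\langle y-x,Bx\rangle\le f(x,y)\qquad(x,y\in C). \tag{4.1}$$

We do not assume that $B$ is continuous. Fix a dense sequence $\{d_j\}$ in $C$.

**Theorem 4.2.** *Let $E,C,T,S,f,A$ be as in Theorem 3.1, and let $B$ be as above. Suppose that samplers for $T,S,A,B$ satisfy (N1) or (N2). In (3.3), let $U_j$ alternate between $T$ and $S$, and add to the definition of $C_n^k$ the inequalities*

$$\langle z-d_j,e_n(B,d_j)\rangle\le2R_k\,\rho_n(B,d_j)\qquad(j\le n,\ \|d_j\|\le R_k). \tag{4.2}$$

*Then both conclusions of Theorem 3.1 hold almost surely.*

*Proof.* Add the pairs $(B,d_j)$, $j\le n$, to $L_n$. Add to (3.5) the inequalities $\langle z-d_j,Bd_j\rangle\le0$ for all $j$ with $\|d_j\|\le R_k$. By (4.1) and (2.3), these hold on $\mathrm{EP}(f)$. In Steps 1–5 they are treated exactly like the inequalities for $(A,y_j)$. The only part of the proof that changes is the verification that $p\in\mathrm{EP}(f)$.

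Let $v\in C$, and put $y=p+t(v-p)$, with $t\in(0,1)$ so small that $\|y\|<R_k$. Choose points $z_i$ of the set $\{d_j\}$ with $z_i\to y$. For large $i$ we have $\langle z_i-p,Bz_i\rangle\ge0$, and the sequence $\{Bz_i\}$ is bounded. Since $v-y=\frac{1-t}{t}(y-p)$, it follows that
$$\liminf_i\langle v-z_i,Bz_i\rangle\ge0.$$
By (A2) and (4.1), $f(v,z_i)\le-f(z_i,v)\le-\langle v-z_i,Bz_i\rangle$. So (A4) gives $f(v,y)\le0$. Letting $t\downarrow0$ and using (A4) again, we obtain $f(v,p)\le0$. By Lemma 2.3, $p\in\mathrm{EP}(f)$. □
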